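\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\ii}{\mathcal{I}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KT}{\mathrm{KT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{How far uniqueness fails in the inverse problem\\ of positive autoconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the best approximation, in I-divergence, of nonnegative data by the autoconvolution of a nonnegative signal of length $m+1$. Exact data have a single minimizer. We show that, for suitable $m$ and data arbitrarily close to exact ones, the set of global minimizers can be homeomorphic to any nonempty compact semialgebraic set, and that no other spaces occur. Deciding whether the minimum is at most a given divergence is complete for the existential theory of the reals, and deciding whether a known minimizer has a competitor is hard for that class. We then turn to the Kuhn-Tucker points, among which Finesso and Spreij locate the limit points of their algorithm, and prove that the largest possible dimension of this set is $m-\Theta(\sqrt m)$. The data in these constructions have zero entries. For strictly positive data we show that the number of minimizers is unbounded, and leave open whether it can be infinite.

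\medskip\noindent
\textsl{AMS subject classification:} 93B30, 94A17, 14P10, 68Q17
\end{abstract}

\section{Introduction}

One of the first questions asked of an inverse problem is whether the data determine the solution. For the autoconvolution equation $y=x*x$ on an interval, uniqueness and ill-posedness are treated in \cite{gh}. For finite nonnegative sequences the exact equation is simple, since a polynomial has at most one square root with nonnegative coefficients. Most data are not autoconvolutions, however, and one must settle for a best approximation. This paper is about the set of all best approximations.

The criterion is the I-divergence, as in Choi and Lanterman \cite{cl} and Finesso and Spreij \cite{fs}. In \cite{fs} it is proved that a minimizer exists and that the limit points of an alternating minimization algorithm are Kuhn-Tucker points. Uniqueness of the minimizer is left open there, and again in the sequel \cite{fs2} on signals of full length. It is also argued in \cite{fs} that the Hessian, restricted to the support of the signal, should be nonsingular at optimizers and limit points, so that these points would be isolated. For the linear problem in which one factor of the convolution is known, explicit conditions for uniqueness are available \cite{fs3}.

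Bausch and Cubitt \cite{bc} showed that exact solvability of $y=x*x$ can be decided in polynomial time, whereas decomposability into two arbitrary factors is NP-hard. Recognizing sets of the form $A+A$ is NP-complete \cite{afsw}. Best approximations of the uniform law by convolutions of two factors are computed in \cite{mm}. The theory of likelihood equations \cite{hs} counts critical points for generic data, while our concern is with the worst case.

Data with two minimizers are easy to find, see Example~\ref{ex:many}. Our aim is to determine how far uniqueness can fail, and there are three main results. First, the spaces that occur as sets of minimizers are exactly the nonempty finite simplicial complexes, and all of them occur arbitrarily close to exact data (Theorem~\ref{thm:univ} and Corollary~\ref{cor:top}). As to the topology of the solution set, the existence result of \cite{fs} is thus essentially all that can be said for general data. Second, no polynomial time test for uniqueness exists unless $\mathrm P=\exists\rr$, even if one minimizer is known (Theorem~\ref{thm:hard}). Third, for signals of length $m+1$ the Kuhn-Tucker points always form a set of dimension less than $m+1-\sqrt m/6$, and for some data the dimension is at least $m-2\sqrt{2m}$ (Theorem~\ref{thm:dim}). The constructions use data with zero entries. Proposition~\ref{prop:pos} gives a weaker result for strictly positive data.

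The first two results belong to the family of universality theorems begun by Mn\"ev \cite{mnev}; see \cite{datta} for Nash equilibria and \cite{shitov} for nonnegative matrix factorization. In those theorems the solutions are defined by exact constraints. Here the exact problem has at most one solution, so every equation has to be imposed through a finite penalty. The main work is to arrange that the penalties leave the minimum \emph{exactly} flat along the desired set. Two auxiliary devices, a distant point that reveals the rest of the signal and positions without accidental additive relations, have counterparts for sets in \cite{afsw}.

The paper is organized as follows. Section~\ref{sec:problem} fixes the notation and gives the restrictions that every set of minimizers obeys. Section~\ref{sec:lift} lifts systems of polynomial equations to deautoconvolution problems. Section~\ref{sec:min} draws the consequences for the minimizers. Section~\ref{sec:kt}, which does not use Sections~\ref{sec:lift} and \ref{sec:min}, deals with the Kuhn-Tucker points.

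\section{Problem statement and initial results}\label{sec:problem}

Vectors are indexed from $0$ and vanish outside their stated range, and $(x*x)_k=\sum_jx_jx_{k-j}$. We write $\delta_j$ for the $j$-th unit vector, $|x|$ for the sum of the entries of a nonnegative vector, and $\Delta_m$ for the set of probability vectors in $\rr^{m+1}$. Intervals of indices are intervals of integers. The I-divergence is $\ii(u||v)=\sum_k(u_k\log(u_k/v_k)-u_k+v_k)$. A logarithm or quotient multiplied by a zero weight is always omitted.

\begin{problem}\label{problem}
Given $y\in\rr^{2m+1}_+$, $y\neq0$, minimize $\ii(y||x*x)$ over $x\in\rr^{m+1}_+$.
\end{problem}

Put $Y=|y|$ and $\ell_y(p)=\sum_ky_k\log(p*p)_k$. Let $M(y)$ be the set of maximizers of $\ell_y$ on $\Delta_m$. It is nonempty and compact by upper semicontinuity, and it does not change when $y$ is rescaled. For $x=sp$ with $p\in\Delta_m$, the divergence equals $s^2-2Y\log s-\ell_y(p)$ up to a constant. The solutions of Problem~\ref{problem} therefore form the set $\sqrt Y M(y)$, and we refer to the elements of $M(y)$ as the minimizers. If $Y=1$ the minimum is $\sum_ky_k\log y_k-\max\ell_y$.

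It is convenient to work with the equivalent criterion
\begin{equation}\label{eq:J}
J(x)=|x|-\sum_ky_k\log(x*x)_k,\qquad J(sp)=s-2Y\log s-\ell_y(p),
\end{equation}
which is minimal exactly on $2Y M(y)$. Its partial derivatives are $1-g_j(x)$, where
\[
g_j(x)=2\sum_k\frac{y_k}{(x*x)_k}\,x_{k-j},\qquad \sum_jx_jg_j(x)=2Y.
\]
On the simplex, the algorithm of \cite{fs} is the map $p_j\mapsto p_jg_j(2Yp)$. Its set of fixed points is
\[
F(y)=\{p\in\Delta_m:\ \ell_y(p)>-\infty,\ \ g_j(2Yp)=1\text{ whenever }p_j>0\}.
\]
The set $\KT(y)$ of Kuhn-Tucker points consists of the $p\in F(y)$ with $g_j(2Yp)\le1$ for all $j$. Thus $M(y)\subset\KT(y)\subset F(y)$. For basic facts on semialgebraic sets we refer to \cite{bcr}.

\begin{proposition}\label{prop:semi}
The set $M(y)$ is semialgebraic and has at most $9^{3m+2}$ connected components. It is a single point if $y$ is the autoconvolution of a nonnegative signal.
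\end{proposition}

\begin{proof}
The set $2YF(y)$ is semialgebraic, so any two points in one of its components are joined by a semialgebraic path. Outside finitely many parameter values the path is smooth, and each coordinate is locally positive or locally zero. There the derivative of $J$ is $\sum_j(1-g_j)\dot x_j=0$. Hence $J$ is constant on components, and $M(y)$ is a union of components of $F(y)$.

With $x_j=\xi_j^2$, the set $2YF(y)$ is a continuous image of the real variety
\[
w_k(x*x)_k=y_k\quad(y_k>0),\qquad \xi_j\Big(2\sum_{k:\,y_k>0}w_kx_{k-j}-1\Big)=0\quad(0\le j\le m).
\]
A real variety in $\rr^n$ given by equations of degree at most $k$ has at most $k(2k-1)^{n-1}$ components \cite{milnor}. Take $k=5$ and $n\le3m+2$.

For exact data the minimum is zero, and the generating polynomial of $x$ is determined up to sign by its square.
\end{proof}

The exponential order of this bound is correct. The reason is the familiar nonuniqueness of decompositions into two factors.

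\begin{example}\label{ex:many}
Let $m=2n+1$. Let $P(\tau)=\sum_{i=0}^{2n}P_i\tau^i$ have $2n$ distinct negative roots and $P(1)=1$. Put $y_{2i+1}=P_i$ and $y_{2i}=0$. Write the generating polynomial of $p$ as $Q_0(\tau^2)+\tau Q_1(\tau^2)$, where $Q_0,Q_1$ have degree at most $n$. Then $(p*p)_{2i+1}=2(Q_0Q_1)_i$, and $2Q_0(1)Q_1(1)\le\frac12$. By Gibbs' inequality $\ell_y(p)\le\sum_iP_i\log(P_i/2)$, with equality if and only if $4Q_0Q_1=P$ and $Q_0(1)=Q_1(1)=\frac12$. So there are exactly $\binom{2n}{n}$ minimizers. For instance, $y=(0,2,0,5,0,2,0)$ has the minimizers $\frac16(2,1,1,2)$ and $\frac16(1,2,2,1)$.
\end{example}

\section{Lifting polynomial equations}\label{sec:lift}

The lifting has three steps. A large final data point gives direct access to the entries of the signal. This access is used to impose selected equations $(a*a)_k=\zeta_k$ on a signal $a$ that is partly prescribed. Finally, equations of this form are shown to encode arbitrary polynomial systems.

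\subsection{A heavy end point}

For $d,\eta\in\rr^{N+1}_+$ consider
\[
\Phi(a)=|a|-\sum_{j=0}^Nd_j\log a_j-\sum_{k=0}^N\eta_k\log(a*a)_k,\qquad a\in\rr^{N+1}_+.
\]

\begin{lemma}\label{lem:end}
Let $N\ge1$, $m\ge2N+1$, $T>|d|+|\eta|$, and
\[
y=\sum_{k=0}^N\eta_k\delta_k+\sum_{j=0}^Nd_j\delta_{m+j}+T\delta_{2m}.
\]
The minimizers of $J$ are exactly the vectors $a+(2T+|d|)\delta_m$, where $a$ minimizes $\Phi$. In particular $\Phi$ attains its minimum.
\end{lemma}

\begin{proof}
Let $x$ minimize $J$ and put $w_k=y_k/(x*x)_k$. Since $(x*x)_{2m}=x_m^2$, we have $x_m=x_mg_m(x)\ge2T$. Since $|x|=2Y<4T$, it follows that $\sum_{i<m}x_i<x_m$. For $u\le N$ the condition $g_u(x)\le1$ gives $2w_{m+u}x_m\le1$. If $N<j<m$, then
\[
g_j(x)=2\sum_{u=0}^Nw_{m+u}x_{m+u-j}\le\frac1{x_m}\sum_{i<m}x_i<1,
\]
so $x_j=0$. Hence $x=a+x_m\delta_m$ with $a\in\rr^{N+1}_+$. For all vectors of this form $(x*x)_k=(a*a)_k$ and $(x*x)_{m+k}=2x_ma_k$ when $k\le N$, because $m>2N$. Therefore
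\begin{equation}\label{eq:split}
J(x)=\Phi(a)+x_m-(2T+|d|)\log x_m-|d|\log2,
\end{equation}
and the assertion follows.
\end{proof}

\subsection{Patterns and flat minima}

A \emph{pattern} consists of an integer $L\ge1$ and the following objects: pairwise disjoint \emph{columns} $\{j_v,j_v+1\}\subset[0,L]$, indexed by $v\in V$; a set $U\subset[0,L]$, disjoint from the columns, with masses $\beta_u\ge1$; and a set $S\subset[0,2L]$ with targets $\zeta_k\ge1$. Let $A$ be the union of $U$ and the columns. For $t$ in the cube $[-1,1]^V$ put
\[
a^t=\sum_{u\in U}\beta_u\delta_u+\sum_{v\in V}\big((1+t_v)\delta_{j_v}+(1-t_v)\delta_{j_v+1}\big).
\]
The \emph{solution set} of the pattern is
\[
\Sigma=\{t\in[-1,1]^V:\ (a^t*a^t)_k=\zeta_k\text{ for all }k\in S\}.
\]
We require three conditions. The first is
\begin{itemize}
\item[(a)] for all $i\in A$ and $v\in V$, $i+j_v\in S$ if and only if $i+j_v+1\in S$.
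\end{itemize}
It implies that the numbers $\gamma_i=\sum_{k\in S}a^t_{k-i}$, $i\in A$, do not depend on $t$, and that $\gamma_{j_v}=\gamma_{j_v+1}$. The other two are
\begin{itemize}
\item[(b)] $\sum_{k\in S}\zeta_k=\sum_{k\in S}(a^0*a^0)_k$;
\item[(c)] $V$ is partitioned into groups. On each group $G$ the number $\gamma_{j_v}$ is constant, and there is an index $k_G\in S$, with target $2\#G$, whose only representations as a sum of two elements of $A$ are $j_v+u_v$, $v\in G$, where $u_v\in U$ has mass $1$.
\end{itemize}

To a pattern we attach data $d,\eta$ as follows. Let $B\ge2$ be an integer upper bound for $L$, the masses and the targets. Put $\eps=B^{-\kappa}$ and $D=\eps^{-3}$, where $\kappa$ is a large integer, and
\begin{gather*}
H=2L+1,\qquad N=3L+1,\qquad k_v=H+1+j_v\le N,\\
\omega_i=1-\eps\gamma_i\quad(i\in A),\qquad \Omega=\sum_v\omega_{j_v}.
\end{gather*}
The nonzero entries of $d$ and $\eta$ are
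\begin{align*}
d_u&=\omega_u\beta_u\quad(u\in U), & d_H&=d_{H+1}=D-\Omega,\\
\eta_k&=\eps\zeta_k/2\quad(k\in S), & \eta_{k_v}&=2\omega_{j_v}\quad(v\in V).
\end{align*}
Finally put $b^t=a^t+D(\delta_H+\delta_{H+1})$, $b=b^0$, $\zeta_{k_v}=4D$, and
\[
\Phi^\star=|b|-\sum_jd_j\log b_j-\sum_k\eta_k\log\zeta_k.
\]
The two large entries at $H$ and $H+1$ serve to fix the total mass of each column. They lie too far to the right to contribute to the indices in $S$.

\begin{lemma}\label{lem:flat}
There is an absolute constant $\kappa$ such that, for every pattern, $\Phi\ge\Phi^\star$, with equality exactly at the points $b^t$, $t\in\Sigma$.
\end{lemma}

\begin{proof}
The letter $C$ denotes positive quantities bounded by a fixed power of $B$, with an exponent that does not depend on $\kappa$. We take $\kappa$ so large that $\omega_i\ge\frac12$ and $D\ge2\Omega$.

\smallskip\noindent
\emph{An identity.} Let $\psi(r)=r-1-\log r\ge0$. Then $\Phi-\Phi^\star=\Psi+R$, where
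\begin{align*}
\Psi(a)&=\sum_jd_j\,\psi\Big(\frac{a_j}{b_j}\Big)+\sum_k\eta_k\,\psi\Big(\frac{(a*a)_k}{\zeta_k}\Big),\\
R(a)&=|a|-|b|-\sum_jd_j\Big(\frac{a_j}{b_j}-1\Big)-\sum_k\eta_k\Big(\frac{(a*a)_k}{\zeta_k}-1\Big).
\end{align*}
Let $a'$ be the restriction of $a$ to $A\cup\{H,H+1\}$, and let $\nu=|a|-|a'|$. Let $e$ be the restriction of $a-b$ to $A$, and put
\begin{gather*}
h_0=a_{H+1}/D-1,\qquad h_1=a_H/D-1,\\
\sigma_v=e_{j_v}+e_{j_v+1},\qquad \Lambda_i=\sum_v\omega_{j_v}e_{j_v+i}\quad(i=0,1).
\end{gather*}
We compute $R(a')$. The terms that are affine in $a'$ contribute
\[
\eps\sum_{u\in U}\gamma_ue_u+\sum_v\sigma_v+\Omega(h_0+h_1).
\]
By (b), the indices $k\in S$ contribute
\[
-\eps\sum_{i\in A}\gamma_ie_i-\frac\eps2\sum_{k\in S}(e*e)_k.
\]
Since $2L<k_v<2H$, we have
\begin{equation}\label{eq:column}
(a'*a')_{k_v}=2D\big((1+h_0)(1+e_{j_v})+(1+h_1)(1+e_{j_v+1})\big),
\end{equation}
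so the indices $k_v$ contribute $-\Omega(h_0+h_1)-(1+h_0)\Lambda_0-(1+h_1)\Lambda_1$. All first order terms cancel, and
\begin{equation}\label{eq:R}
R(a')=-\frac\eps2\sum_{k\in S}(e*e)_k-h_0\Lambda_0-h_1\Lambda_1.
\end{equation}
By (a), the sum over $S$ is a quadratic form in the variables $e_u$ $(u\in U)$ and $\sigma_v$ $(v\in V)$ alone, with a matrix of zeros and ones. At $a=b^t$ with $t\in\Sigma$ these variables vanish, and so do $h_0$, $h_1$ and $\Psi$. Hence $\Phi(b^t)=\Phi^\star$.

\smallskip\noindent
\emph{Bounds at a minimizer.} From now on $a$ minimizes $\Phi$. The first order conditions give
\[
a_j=d_j+2a_j\sum_k\frac{\eta_ka_{k-j}}{(a*a)_k},
\]
so $a_j\ge d_j$ and $|a|-|d|=2|\eta|\le C$. Thus $a_H,a_{H+1}\le D+C$, and the other entries have total mass at most $C$. In particular $\nu\le C$, and every argument of $\psi$ in $\Psi(a)$ is at most $C$.

The only representations of an index $k$ with $\eta_k>0$ that involve $H$ or $H+1$ are $k_v=(H+1)+j_v=H+(j_v+1)$. In these the other summand belongs to $A$. Therefore
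\begin{equation}\label{eq:stray}
0\le(a*a)_k-(a'*a')_k\le C\nu\qquad(\eta_k>0).
\end{equation}
As $\eta_k/\zeta_k\le\eps$, it follows that
\begin{equation}\label{eq:Rstray}
R(a)\ge R(a')+(1-C\eps)\nu.
\end{equation}

\noindent
\emph{The remainder is small.} Put $\Theta=\Psi(a)+\nu$, and note that $\nu^2\le C\Theta$. The inequality $\psi(r)\ge(r-1)^2/(2\max(1,r))$ gives
\begin{gather*}
h_0^2+h_1^2\le C\Theta/D,\qquad e_u^2\le C\Theta\quad(u\in U),\\
\big((a*a)_{k_v}/(4D)-1\big)^2\le C\Theta,\qquad \big((a*a)_{k_G}-2\#G\big)^2\le C\Theta/\eps.
\end{gather*}
The first and third bounds, with \eqref{eq:column} and \eqref{eq:stray}, give $\sigma_v^2\le C\Theta$. By (c),
\[
(a'*a')_{k_G}-2\#G=2\sum_{v\in G}e_{j_v}+2\sum_{v\in G}e_{u_v}a_{j_v},
\]
so the second and fourth bounds, with \eqref{eq:stray}, give $(\sum_{v\in G}e_{j_v})^2\le C\Theta/\eps$. Since $\omega_{j_v}$ is constant on each group, $\Lambda_0^2\le C\Theta/\eps$. The same bound holds for $\Lambda_1=\sum_v\omega_{j_v}\sigma_v-\Lambda_0$. Inserting these estimates in \eqref{eq:R}, we find
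\[
|R(a')|\le C\eps\Theta+\frac{C\Theta}{\sqrt{\eps D}}\le C\eps\Theta.
\]
Together with \eqref{eq:Rstray} this yields $\Phi(a)-\Phi^\star\ge(1-C\eps)\Theta\ge\Theta/2$, once $\kappa$ is large enough.

Thus $\min\Phi\ge\Phi^\star$. A point where $\Phi=\Phi^\star$ is then a minimizer with $\Theta=0$. At such a point $\nu$, the $h_i$, the $e_u$ and the $\sigma_v$ vanish, so $a=b^t$ for some $t$ in the cube. Finally $\Psi(a)=0$ forces $t\in\Sigma$.
\end{proof}

The two lemmas combine as follows.

\begin{proposition}\label{prop:lift}
For every pattern and every $m\ge6L+3$ there are $y,z\in\Delta_{2m}$ with the following properties.
\begin{itemize}
\item[(i)] $\min_x\ii(y||x*x)\ge\ii(y||z)$, with equality if and only if $\Sigma\ne\emptyset$.
\item[(ii)] If $\Sigma\neq\emptyset$, then $M(y)=\{\lambda b^t+\mu\delta_m:\ t\in\Sigma\}$ for constants $\lambda,\mu>0$.
\end{itemize}
For a rational pattern, $y,z,\lambda,\mu$ are rational and can be computed in time polynomial in $m$ and the size of the pattern. For any prescribed $\rho>0$ one can also achieve $\min_x\ii(y||x*x)<\rho$, with the same $m$ and without losing rationality.
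\end{proposition}

\begin{proof}
Take $\tilde y$ from Lemma~\ref{lem:end}, with $d,\eta$ as above and, say, $T=|d|+|\eta|+1$. Put $Y=|\tilde y|$, $y=\tilde y/Y$ and $x_m=2T+|d|$. Then (ii) follows from Lemmas~\ref{lem:end} and \ref{lem:flat}, with $\lambda=1/(2Y)$ and $\mu=x_m/(2Y)$.

Condition (b) says that $\sum_{k\in S}\zeta_k=\sum_{i\in A}\gamma_ia^0_i$. This gives $|d|+2|\eta|=|b|$, and hence $|b|+x_m=2Y$. On the support of $y$ define $Z_k=\zeta_k$ for $k\le N$, $Z_{m+j}=2x_mb_j$, and $Z_{2m}=x_m^2$. By \eqref{eq:split} and Lemma~\ref{lem:flat}, the criterion $J$ for $\tilde y$ satisfies
\[
\min J\ge2Y-\sum_k\tilde y_k\log Z_k,
\]
with equality if and only if $\Sigma\ne\emptyset$. By \eqref{eq:J} this reads $\max\ell_y\le\sum_ky_k\log z_k$, where $z_k=Z_k/(2Y)^2$. By (b), $\sum_kZ_k$ equals the sum of the autoconvolution of $b+x_m\delta_m$ over the support of $y$, so $\sum_kz_k\le1$. Put the remaining mass of $z$ at the index $2m-1$, where $y$ vanishes. This proves (i).

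All numbers involved have polynomial length, since $\kappa$ is absolute. Lastly, $T$ may be increased freely, and $y\to\delta_{2m}$ as $T\to\infty$. For a fixed strictly positive $p\in\Delta_m$ we then have $\ii(y||p*p)\to-2\log p_m$, which is less than $\rho$ if $p_m$ is close to $1$.
\end{proof}

\subsection{Encoding of a system}

Consider a set
\begin{equation}\label{eq:K}
K=\{s\in[-1,1]^r:\ f_1(s)\ge0,\dots,f_q(s)\ge0\},
\end{equation}
where the $f_i$ are real polynomials. An equation is expressed by two inequalities.

\begin{lemma}\label{lem:code}
There is a pattern, with $\{1,\dots,r\}\subset V$, such that $t\mapsto(t_1,\dots,t_r)$ is a bijection from $\Sigma$ to $K$ with polynomial inverse. If the $f_i$ are rational, so are the pattern and the inverse. If moreover their degrees are bounded by a constant, the pattern can be computed in polynomial time and $L$ is polynomially bounded.
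\end{lemma}

\begin{proof}
\emph{Normal form.} Start with $t_i=s_i$, and compute the monomials of the $f_i$ by successive products. Each product $t_at_b=t_c$ uses three new variables, the two factors being tied to earlier variables by linear equations. Replace $f_i\ge0$ by $f_i=R_i(1+t)$, where $t$ is a new variable and $R_i$ exceeds the sum of the absolute values of the coefficients of $f_i$. This equation is linear in the variables now available. We obtain a system in $t_1,\dots,t_n\in[-1,1]$, made of linear equations $\sum_{v=1}^n\alpha_vt_v=\alpha_0$ and of products on pairwise disjoint triples. Its solutions correspond bijectively to the points $s\in K$, and every $t_v$ is a polynomial in $s$.

\smallskip\noindent
\emph{Polynomial identities.} Let $V=\{\pm1,\dots,\pm n\}$ and $X_v=(1+\tau)+t_v(1-\tau)$. For $v=1,\dots,n$ impose the identity in $\tau$
\begin{equation}\label{eq:id1}
(1+\tau)(X_v+X_{-v})=2(1+\tau)^2,
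\end{equation}
which is equivalent to $t_{-v}=-t_v$. For each linear equation, put $\alpha_{-v}=-\alpha_v$ for $v\ge1$ and $\lambda=1+\max_{0\le v\le n}|\alpha_v|$, and impose
\begin{equation}\label{eq:id2}
\sum_{v\in V}\big(\lambda(1+\tau)+\alpha_v(1-\tau)\big)X_v=2n\lambda(1+\tau)^2+2\alpha_0(1-\tau)^2.
\end{equation}
For each product impose
\begin{equation}\label{eq:id3}
X_aX_b+(1+\tau)(X_{-a}+X_{-b})+\tau X_c+X_{-c}=4(1+\tau)^2.
\end{equation}
Given \eqref{eq:id1}, the difference between the two sides is $2(\sum_{v=1}^n\alpha_vt_v-\alpha_0)(1-\tau)^2$ in \eqref{eq:id2}, and $(t_at_b-t_c)(1-\tau)^2$ in \eqref{eq:id3}. So the identities are equivalent to the system together with $t_{-v}=-t_v$.

For an identity $E$, write its left side as $\sum_vP_{E,v}X_v$, plus $X_aX_b$ in the case \eqref{eq:id3}. The $P_{E,v}$ have degree at most one. Their nonzero coefficients are at least $1$, as are the three coefficients of each right side.

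\smallskip\noindent
\emph{Positions.} Take the free abelian group with generators $\pi_v$, $v\in V$, and $\theta_E$ for $E$ of type \eqref{eq:id1} or \eqref{eq:id2}. For $E$ of type \eqref{eq:id3} put $\theta_E=\pi_a+\pi_b$. The \emph{sites} are the $\pi_v$ and the $\theta_E-\pi_v$ with $P_{E,v}\ne0$. They are pairwise distinct.

We claim that two sites add up to $\theta_E$ only in the intended ways, namely $\pi_v+(\theta_E-\pi_v)$ and, for \eqref{eq:id3}, $\pi_a+\pi_b$. If $\theta_E$ is a generator, exactly one summand contains it, and the claim follows. If $\theta_E=\pi_a+\pi_b$, no summand contains a generator $\theta_{E'}$. If both summands are of the form $\pi_v$, they are $\pi_a$ and $\pi_b$. Otherwise one of them is $\pi_{a'}+\pi_{b'}-\pi_v$, where $v$ is not a factor of any product. The only site that can cancel $-\pi_v$ is $\pi_v$, and then $\{a',b'\}=\{a,b\}$. This proves the claim.

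List the nonzero elements that are a difference of two sites, or a sum of two sites minus some $\theta_E$. Their number $Q$ is polynomially bounded. Choose a homomorphism $\varphi$ to $\zz$ that vanishes on none of them, by giving the generators values in $[0,Q]$ one at a time. This is possible because each listed element excludes at most one value of the last generator it contains.

Put $j_v=3(\varphi(\pi_v)+Q)$. Place the coefficients of $P_{E,v}$ at $3(\varphi(\theta_E-\pi_v)+Q)+\{0,1\}$; the nonzero ones define $U$ and the masses. Let $S$ be the union of the disjoint triples $3(\varphi(\theta_E)+2Q)+\{0,1,2\}$, with twice the coefficients of the right side of $E$ as targets. One may take $L=9Q+1$. By the claim, the entries of $a^t*a^t$ on the triple of $E$ are twice the coefficients of the left side of $E$. Hence $\Sigma$ is the solution set of the identities.

\smallskip\noindent
\emph{The three conditions.} Condition (a) holds because $A\subset3\zz+\{0,1\}$, $j_v\in3\zz$, and $S$ is a union of full triples. Condition (b) holds because each identity is true at $\tau=1$ for every $t$. For (c) take the groups $\{v,-v\}$, with $k_G$ the first index of the triple of \eqref{eq:id1}. The number $\gamma_{j_v}$ equals $\sum_EP_{E,v}(1)$, plus $2$ if $v$ is a factor of a product. Each of \eqref{eq:id1}--\eqref{eq:id3} contributes equally to $\gamma_{j_v}$ and $\gamma_{j_{-v}}$, as required.
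\end{proof}

\section{The set of minimizers}\label{sec:min}

\subsection{Universality}

\begin{theorem}\label{thm:univ}
Let $K$ be a nonempty set of the form \eqref{eq:K}. There is an $m$ such that, for every $\rho>0$, some $y\in\Delta_{2m}$ has the following properties.
\begin{itemize}
\item[(i)] $\min_x\ii(y||x*x)<\rho$.
\item[(ii)] An affine map $\rr^{m+1}\to\rr^r$ sends $M(y)$ bijectively onto $K$, and the inverse of this bijection is polynomial.
\end{itemize}
If the $f_i$ have rational coefficients, then $y$ and both maps can be taken rational.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:lift} to the pattern of Lemma~\ref{lem:code}. The affine map is $p\mapsto(p_{j_v}/\lambda-1)_{v=1}^r$, with $\lambda$ as in Proposition~\ref{prop:lift}(ii).
\end{proof}

\begin{corollary}\label{cor:top}
For a topological space $X$ the following are equivalent.
\begin{itemize}
\item[(i)] $X$ is homeomorphic to the solution set of an instance of Problem~\ref{problem}.
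\item[(ii)] $X$ is homeomorphic to a nonempty compact semialgebraic set.
\item[(iii)] $X$ is homeomorphic to a nonempty finite simplicial complex.
\end{itemize}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:semi} shows that (i) implies (ii). Compact semialgebraic sets can be triangulated \cite[Chapter~9]{bcr}, so (ii) implies (iii). A complex on $r$ vertices is realized by the points $s\ge0$ with $\sum_is_i=1$ and $\prod_{i\in I}s_i=0$ for every nonface $I$. This set has the form \eqref{eq:K}, so (iii) implies (i) by Theorem~\ref{thm:univ}.
\end{proof}

\begin{remark}
Let $K$ consist of one real algebraic number $\alpha\in[-1,1]$. We obtain rational data with a unique minimizer, one of whose entries generates the field $\mathbb Q(\alpha)$. In particular, Problem~\ref{problem} cannot in general be solved by radicals.
\end{remark}

A direct use of Proposition~\ref{prop:lift} gives sets of minimizers whose dimension is proportional to $m$.

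\begin{example}\label{ex:dim}
Let $V=\{0,\dots,n-1\}$, $j_v=2v$ and $L=4n$. Let $U=\{4n-2v:v\in V\}$ with all masses $1$, and $S=\{4n,4n+1\}$ with both targets $2n$. The only sums of two elements of $A$ that fall in $S$ are those of $4n-2v$ with an element of column $v$. Conditions (a)--(c) hold with a single group, and $\Sigma$ is the section of the cube by the hyperplane $\sum_vt_v=0$. Hence, for every $m\ge24n+3$, there are data whose minimizers form a convex polytope of dimension $n-1$. The largest dimension of $M(y)$ is therefore at least $m/24-3$. At relative interior points of the polytope, the Hessian of the divergence, restricted to the support of the signal, has a kernel of dimension at least $n-1$.
\end{example}

\subsection{Computational consequences}

The class $\exists\rr$ consists of the problems that reduce in polynomial time to the solvability over $\rr$ of a system of polynomial equations and inequalities with integer coefficients. It contains NP. We use the following theorem of \cite{aam}: it is $\exists\rr$-complete to decide whether a system of equations of the forms $s_i=1$, $s_i+s_j=s_k$ and $s_is_j=1$ has a solution in $[\frac12,2]^r$.

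\begin{theorem}\label{thm:hard}
\mbox{}
\begin{itemize}
\item[(i)] Given rational $y,z\in\Delta_{2m}$, it is $\exists\rr$-complete to decide whether some $x\in\rr^{m+1}_+$ satisfies $\ii(y||x*x)\le\ii(y||z)$.
\item[(ii)] Given rational $y\in\Delta_{2m}$, it is $\exists\rr$-hard to decide whether Problem~\ref{problem} has more than one solution. This remains true if a rational solution is supplied with $y$.
\end{itemize}
\end{theorem}

\begin{proof}
After halving the variables, the solution set of a system from \cite{aam} has the form \eqref{eq:K}, with rational $f_i$ of degree at most two. Hardness in (i) follows from Lemma~\ref{lem:code} and Proposition~\ref{prop:lift}(i). For membership, let $Q$ be a common denominator of the $y_k$. The question is whether some $p\in\Delta_m$ satisfies $\prod_k(p*p)_k^{Qy_k}\ge\prod_kz_k^{Qy_k}$. Repeated squaring with auxiliary variables turns this into a system of polynomial size.

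For (ii), replace $K$ by the set of $(s,\sigma)\in[-1,1]^{r+1}$ with $\sigma^2=\sigma$, $(1-\sigma)s=0$ and $\sigma f_i(s)\ge0$ for all $i$. This set is the union of the origin and $K\times\{1\}$. By Lemma~\ref{lem:code} and Proposition~\ref{prop:lift}(ii), the origin gives a rational minimizer that can be computed in polynomial time, and there is another one if and only if $K\ne\emptyset$.
\end{proof}

For $z=y$, the question in (i) is that of exact solvability, which can be decided in polynomial time \cite[Theorem~4]{bc}.

\subsection{Strictly positive data}

The zeros in the data cannot be removed from Theorem~\ref{thm:univ} as it stands. Indeed, let $y$ be strictly positive and let $s\mapsto p(s)$ be a polynomial arc in $M(y)$. Put $z_k=(p*p)_k$. The rational function $\sum_ky_kz_k'/z_k$ vanishes identically, while its residue at a complex zero of any $z_k$ would be positive. So all $z_k$ are constant, and so is the arc. Nevertheless, positivity of the data does not restore uniqueness.

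\begin{proposition}\label{prop:pos}
For every $n$ there is an $m$ such that, for every $\rho>0$, some strictly positive $y\in\Delta_{2m}$ has $\min_x\ii(y||x*x)<\rho$ and at least $n$ minimizers.
\end{proposition}

\begin{proof}
The correspondence $y\mapsto M(y)$ has a closed graph. To see this, let $y^i\to y\neq0$, $p^i\in M(y^i)$ and $p^i\to p$. All logarithms in $\ell$ are nonpositive, so for every strictly positive $p'\in\Delta_m$,
\[
\ell_y(p)\ge\limsup_i\ell_{y^i}(p^i)\ge\lim_i\ell_{y^i}(p')=\ell_y(p').
\]
Such $p'$ come arbitrarily close to the maximum of $\ell_y$, hence $p\in M(y)$.

Apply the construction of Theorem~\ref{thm:univ} to the set of the $n$ unit vectors of $\rr^n$. It gives data $y$ with minimizers $p^1,\dots,p^n$. For some $\alpha>0$, the entry $(p^i*p^i)_{m+j_v}=2p^i_mp^i_{j_v}$ equals $2\alpha$ if $v=i$, and $\alpha$ for the other $v\in\{1,\dots,n\}$. Choose disjoint closed neighbourhoods $O_i$ of the $p^i$ in $\Delta_m$, on which the logarithms of these $n$ entries deviate from their values at $p^i$ by at most $(\log2)/(2n)$. For a probability vector $\xi=(\xi_1,\dots,\xi_n)$ put
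\[
y^\xi=y+\eps_1\sum_{v=1}^n\xi_v\delta_{m+j_v}+\eps_2(1,\dots,1).
\]
By the closed graph property, $M(y^\xi)\subset\bigcup_iO_i$ for all $\xi$ if $\eps_1$ and $\eps_2$ are small. Fix such an $\eps_1>0$.

Suppose that $\xi_i=0$ and, for the moment, $\eps_2=0$. On $O_i$ we have
\[
\ell_{y^\xi}\le\max\ell_y+\eps_1\Big(\log\alpha+\frac{\log2}{2n}\Big).
\]
This value is exceeded at $p^v$ when $\xi_v\ge1/n$. So $M(y^\xi)$ does not meet $O_i$. By compactness and the closed graph property, the same holds for all sufficiently small $\eps_2>0$, uniformly in such $\xi$.

The sets $C_i=\{\xi:M(y^\xi)\cap O_i\neq\emptyset\}$ are therefore closed, they cover the simplex, and $C_i$ misses the facet $\xi_i=0$. By the Knaster--Kuratowski--Mazurkiewicz lemma they have a common point $\xi$. The strictly positive vector $y^\xi/|y^\xi|$ has a minimizer in every $O_i$. Finally, some strictly positive $p$ has $\ii(y||p*p)<\rho$, and this inequality persists for small $\eps_1,\eps_2$.
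\end{proof}

\section{The Kuhn-Tucker points}\label{sec:kt}

The main asymptotic result of \cite{fs} places the limit points of the algorithm in $\KT(y)$. Conversely, each point of $\KT(y)$ is the limit of the run started at that point. In this section we determine how large this set can be. We need a lemma on the coefficients of a square. The leading monomials in its proof are those that appear for the jets of a double point in \cite{bms}.

\begin{lemma}\label{lem:codim}
For $\mathcal T\subset[0,2m]$, the variety $\{\xi\in\cc^{m+1}:(\xi*\xi)_k=0\text{ for all }k\in\mathcal T\}$ has codimension at least $\#\mathcal T/3$.
\end{lemma}

\begin{proof}
Give $\xi_j$ the weight $m^2+1-j^2$, and take a monomial order that refines these weights. The leading monomial of $(\xi*\xi)_k$ is $\xi_{\lfloor k/2\rfloor}\xi_{\lceil k/2\rceil}$. An ideal and its initial ideal define varieties of the same dimension, so it suffices to consider the common zeros of these monomials for $k\in\mathcal T$. They form a union of coordinate subspaces. Each variable occurs in at most three of the monomials, so at least $\#\mathcal T/3$ coordinates vanish on each subspace.
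\end{proof}

\begin{theorem}\label{thm:dim}
Let $m\ge1$.
\begin{itemize}
\item[(i)] For every nonzero $y\in\rr^{2m+1}_+$,
\[
\dim M(y)\le\dim\KT(y)\le\dim F(y)<m+1-\tfrac16\sqrt m.
\]
\item[(ii)] For some $y\in\Delta_{2m}$, the set $\KT(y)$ contains a manifold of strictly positive signals of dimension at least $m-2\sqrt{2m}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $d=\dim F(y)$ and $c=m+1-d\ge1$. We may assume $d\ge1$. Suppose, for a contradiction, that $m\ge36c^2$.

\smallskip\noindent
\emph{Directions at infinity.} For some $A\subset[0,m]$, the points of $2YF(y)$ with support $A$ form a set of dimension $d$. The number $h=m+1-\#A$ of missing indices is at most $c$. The complex quasi-affine variety
\[
\mathcal V=\{x\in\cc^A:\ (x*x)_k\ne0\text{ if }y_k>0,\ \ g_j(x)=1\text{ for all }j\in A\}
\]
contains this set, so it has an irreducible component of dimension at least $d$. The projective closure of that component meets the hyperplane at infinity in dimension at least $d-1$. Let $\mathcal W\subset\cc^A$ be the cone over an irreducible component of the intersection. Then $\dim\mathcal W\ge d$. A nonempty Zariski open subset of an irreducible complex variety is dense in the usual topology. Hence every nonzero $\xi\in\mathcal W$ is a limit
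\begin{equation}\label{eq:limit}
\xi=\lim_n x^n/\lambda_n,\qquad x^n\in\mathcal V,\quad\lambda_n\in\cc,\quad|\lambda_n|\to\infty.
\end{equation}
Let $\mathcal T$ be the set of $k\in[0,2m]$ for which $(\xi*\xi)_k$ vanishes identically on $\mathcal W$. By Lemma~\ref{lem:codim}, $\#\mathcal T\le3c$. Let $\mathcal W^\circ$ be the dense Zariski open set of nonzero $\xi\in\mathcal W$ with $(\xi*\xi)_k\ne0$ for all $k\in[0,2m]\setminus\mathcal T$.

\smallskip\noindent
\emph{A gap at both ends.} Put $r=5c$. The $3c+1$ sets
\[
[l,l+r-1]\cup[2m-l-r+1,2m-l],\qquad l=0,r,\dots,3cr,
\]
are pairwise disjoint, because $(3c+1)r\le m$. Fix an $l$ for which this set avoids $\mathcal T$. Then $m-2l\ge6c^2>r$, and in particular $A'=A\cap[l,m-l]$ is nonempty.

\smallskip\noindent
\emph{A linear system.} Let $\xi\in\mathcal W^\circ$, and take $x^n,\lambda_n$ as in \eqref{eq:limit}. Put $w^n_k=y_k/(x^n*x^n)_k$ for $l\le k\le2m-l$. For $j\in A'$, the equation $g_j(x^n)=1$ reads
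\[
2\sum_{i\in A}w^n_{i+j}x^n_i=1.
\]
By the Cauchy--Schwarz inequality, $1/(\|w^n\|\,|\lambda_n|)$ is bounded. Along a subsequence, $w^n/\|w^n\|$ tends to a vector $w\ne0$ and $1/(2\lambda_n\|w^n\|)$ tends to a number $\mu$. In the limit,
\begin{equation}\label{eq:hankel}
\sum_{i\in A}w_{i+j}\,\xi_i=\mu\qquad(j\in A').
\end{equation}
Moreover $w_k(\xi*\xi)_k=\lim_ny_k/(\|w^n\|\lambda_n^2)=0$. So $w$ is supported on $\mathcal T$, and by the choice of $l$ on $\mathcal T\cap[l+r,2m-l-r]$. Rescale $(w,\mu)$ so that the first nonzero entry $w_{k_0}$ equals $1$.

\smallskip\noindent
\emph{Counting dimensions.} Since $l+r\le k_0\le2m-l-r$ and $m-2l>r$, there are at least $r+1$ pairs $(i,j)$ with $i+j=k_0$, $0\le i\le m$ and $l\le j\le m-l$. At least $r+1-2h$ of them have both entries in $A$. Their rows and columns give a triangular submatrix of $(w_{i+j})$ with unit diagonal. For fixed $(w,\mu)$, the solutions of \eqref{eq:hankel} thus form a set of dimension at most $\#A-(r+1-2h)$. The normalized pairs $(w,\mu)$ range over a set of dimension at most $\#\mathcal T$. Consequently
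\[
m+1-c=d\le\dim\mathcal W^\circ\le\#\mathcal T+m+h-r\le3c+m+c-5c=m-c.
\]
This contradiction shows that $c>\sqrt m/6$.

\medskip\noindent
(ii) Let $q=\lceil\sqrt{2m}\,\rceil\le m+1$. Let $\mathcal P$ be the set of strictly positive $p\in\Delta_m$ that give mass $1/q$ to each residue class modulo $q$. It is a nonempty open subset of an affine space of dimension $m+1-q$. For $p\in\mathcal P$ define $y(p)_k=q(p*p)_k$ if $q$ divides $k$, and $y(p)_k=0$ otherwise.

The vector $p*p$ also gives mass $1/q$ to each class. So $y(p)$ is a probability vector, and it lies in a fixed affine space of dimension $\lfloor2m/q\rfloor$. Near a point where the differential of $p\mapsto y(p)$ has maximal rank, the fibre through that point is a manifold of dimension at least
\[
m+1-q-\lfloor2m/q\rfloor\ge m-2\sqrt{2m}.
\]
Let $y$ be the value of the map on this fibre. For every $p$ in the fibre and every $j\in[0,m]$,
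\[
g_j(2p)=\sum_{k:\,q\mid k}\frac{y_k}{(p*p)_k}\,p_{k-j}=q\sum_{i\equiv-j\ (\mathrm{mod}\ q)}p_i=1.
\]
Thus the fibre is contained in $\KT(y)$.
\end{proof}

\begin{remark}
Every point of the manifold in (ii) is an interior limit point of the algorithm, reached from a strictly positive starting value, namely itself. At these points the Hessian of the divergence, a matrix of order $m+1$, has rank at most $2\sqrt{2m}+1$. We do not claim that they are minimizers; for those see Example~\ref{ex:dim}. The nonsingularity hypothesis under which convergence is derived in \cite{fs} can therefore fail at interior limit points, and its analogue on the boundary can fail at global minimizers. This does not contradict convergence itself.
\end{remark}

Two questions remain. Example~\ref{ex:dim} and Theorem~\ref{thm:dim} show that the largest dimension of $M(y)$ is of order $m$, but they do not determine the constant. And we do not know whether strictly positive data can have infinitely many minimizers.

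\end{document}
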